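# BAYESIAN OPTIMIZATION WITH SPATIALLY DISTORTED EXPERT RANKINGS: NO-HARM AND OPTIMAL REGRET

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A recent study of human–AI collaborative Bayesian optimization under spatially varying expert reliability states a regret bound of order $\sqrt{T\gamma_T\log(T/\delta)}$ for objectives in a reproducing kernel Hilbert space (RKHS). That rate is also attainable without an expert. We determine what the expert can add. Suppose that, near the maximizer, the expert orders inputs approximately as $af+b$ does, where the gain $a$ and the bias $b$ are unknown $s$-smooth functions on $[0,1]^d$. Only the order is observed, the gain may be negative, and the bounded objective $f$ need not be continuous. We prove that the minimax regret is $T^{(D_s+1)/(D_s+2)}$ up to logarithms, where $D_s=\max\{d/s,\,1+(d-1)/s\}$. Our algorithm can also preserve the regret bound of any kernel method up to a factor $1+o(1)$, whatever the expert says. For the Matérn-$\nu$ kernel, the RKHS rate extends to all these irregular objectives, up to logarithms, if and only if $D_s\le d/\nu$. We also determine the whole trade-off between the two guarantees.

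## 1 INTRODUCTION

Bayesian optimization (BO) searches for the maximum of an expensive function from noisy evaluations. Experts can often rank candidate inputs before any experiment is run. Their judgment, however, may be accurate in one region, biased in another and reversed in a third.

Anonymous (2026) addresses this setting by adding a trust-weighted expert feature to a kernel $k_0$. The regret theorem of that paper, its Theorem 4.2, assumes that $f$ has bounded norm in the RKHS $\mathcal H_{k_0}$. It states that, with probability $1-\delta$,

$$R_T=O\Big(\sqrt{T\gamma_T\log(T/\delta)}\Big)+O\Big(\sqrt{T\log T\,\log(T/\delta)}\Big),\tag{1}$$

where $\gamma_T$ is the maximum information gain of $k_0$. This is a no-harm statement. The quality of the expert does not enter the bound, and nothing is promised when the kernel fails to describe $f$.

We show that a reliable ranking can replace the regularity of $f$ altogether. Our model extends the expert simulated in that paper, whose utility is the objective multiplied by an input-dependent gain. The difficulty is that a ranking carries no scale. A large jump in $f$ may lie between two inputs that are adjacent in the ranking, and the distortion prevents us from simply choosing the top-ranked input.

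**Our contributions.** (1) We give an algorithm with a regret bound for every bounded objective and every expert. It adapts to the smoothness and sign of the distortion, the location of the reliable region and the size of the ranking errors. (2) We prove matching lower bounds, which identify the exponent $D_s$. (3) We show that the algorithm can retain the rate (1) on the RKHS. For Matérn kernels, we find exactly when that rate extends to our larger class, and what it costs to go below it.

## 2 BACKGROUND AND RELATED WORK

### 2.1 Standard and misspecified Bayesian optimization

For RKHS objectives, the usual analysis of GP-UCB gives regret $\tilde O(\gamma_T\sqrt T)$ (Srinivas et al., 2010). Elimination methods attain $\tilde O(\sqrt{T\gamma_T})$ (Valko et al., 2013; Li & Scarlett, 2022). Ma & Scarlett (2026) prove a lower bound $\Omega(\sqrt{T\gamma_T/\log T})$ for every non-constant continuous kernel on a compact domain. For the Matérn-$\nu$ kernel, $\gamma_T=\Theta(T^{d/(2\nu+d)})$ (Janz et al., 2026), and the lower bound is $\Omega(T^{(\nu+d)/(2\nu+d)})$ (Scarlett et al., 2017). Thus, under its own hypothesis, (1) leaves room only for logarithmic improvement.

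Results on misspecification allow $f$ to lie at uniform distance $\varepsilon$ from an RKHS ball, at an extra cost of order at least $T\varepsilon$ (Bogunovic & Krause, 2021; Maran & Szepesvári, 2026). For our objectives, this distance can be a constant.

### 2.2 Bayesian optimization with human knowledge

**No-harm guarantees.** Hvarfner et al. (2022), Adachi et al. (2024) and W. Xu et al. (2024) protect BO against bad advice while retaining a kernel model of $f$. Chen & Tong (2026) use correlated predictions to reduce the leading constant in the GP-UCB bound.

We use (1) as a benchmark and do not rely on its proof. That proof takes a logarithmic confidence parameter for adaptively chosen queries, which is not available for general kernels (Hu & Simchi-Levi, 2026). Our algorithm is different from the one analyzed there.

**Ordinal information.** Y. Xu et al. (2018) show that a ranking by the target function removes the curse of dimensionality in regression. Y. Xu et al. (2020) combine comparisons and evaluations in BO under kernel assumptions. Kang et al. (2026) study bandits with an unknown monotone link, a linear index and randomly drawn actions. We know of no earlier regret bound for an arbitrary objective ranked through an unknown smooth distortion.

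**Techniques.** Our sample-and-delete scheme and its exchangeability argument follow Kane et al. (2017). Lemma A.1 is the known bound on total $\ell_1$ sensitivity (Langberg & Schulman, 2010). Local polynomials were used for smooth bandits by Liu et al. (2021). Our rule for combining learners is a version of those of Lattimore (2015) and Cutkosky et al. (2020). The form of the trade-off and its change-of-measure proof follow Locatelli & Carpentier (2018) and Hadiji (2019). The new ingredients are the ordinal test (4), its analysis, and the hard instances showing that its exponent is optimal.

## 3 PROBLEM FORMULATION

Let $\mathcal X=[0,1]^d$, and let $f:\mathcal X\to[-1,1]$ attain its maximum $f^\star$ at $x^\star$. A query $x_t$ returns $f(x_t)+\xi_t$, with independent $\xi_t\sim\mathcal N(0,1)$. The cumulative regret is

$$R_T=\sum_{t=1}^T\big(f^\star-f(x_t)\big).$$

**Expert information.** The learner receives a function $\pi:\mathcal X\to\mathbb R$, such as a utility fitted to pairwise comparisons. We use only the order that it induces. We require $\pi$ to attain its maximum and minimum on closed cubes, as it does when it is continuous or finite-valued.

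**Notation.** The norm on $\mathcal X$ is the maximum norm. For $s>0$, put $p=\lceil s\rceil-1$. Then $\|g\|_{C^s}$ is the largest of the uniform norms of the derivatives of order at most $p$ and the $(s-p)$-Hölder constants of those of order $p$. We set $\gamma_t=\sup\frac12\log\det(I+\mathbf K)$, the supremum being over $t\times t$ Gram matrices of $k_0$. Finally,

$$L=\log(16T/\delta),\qquad D_s=\max\Big\{\frac ds,\ 1+\frac{d-1}{s}\Big\}.$$

**Definition 1 (Reliable expert).** Fix $B\ge3$. The expert is *$(s,\zeta)$-reliable* if there are functions $a,b$ with $\|a\|_{C^s},\|b\|_{C^s}\le B$ and $|a(x^\star)|\ge1/B$ such that $v=af+b$ satisfies

$$\pi(x)\le\pi(x')\ \Longrightarrow\ v(x)\le v(x')+\zeta+B\|x-x^\star\|^s+B\|x'-x^\star\|^s\tag{2}$$

for all $x,x'$. We write $\mathcal E_s$ for the class of pairs $(f,\pi)$ with an $(s,0)$-reliable expert.

The gain may vanish or change sign away from $x^\star$, and the permitted ranking errors grow with the distance from $x^\star$. In particular, for large enough $B$, the definition covers an expert who ranks by $af+b$ on a fixed ball around $x^\star$ and arbitrarily elsewhere.

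If $\|f\|_{C^s}\le B$, every expert is $(s,0)$-reliable, with $a=1$ and $b=-f$. At the other extreme, $\mathcal E_s$ contains $f=\pi=\mathbf 1_{\{x^\star\}}$ for every $x^\star$. Any method that ignores the expert therefore has linear worst-case regret on $\mathcal E_s$.

## 4 METHODOLOGY

The algorithm knows $T$, $\delta$, $B$ and an upper bound $\bar s\ge1$ on $s$. It does not know $s$, $\zeta$, $a$ or $b$. Let $\Pi$ be the space of polynomials of degree less than $\bar s$, and put

$$m=\dim\Pi,\qquad C_0=5Bde^d,\qquad \theta=\frac1{384mB^2},\qquad c=\theta/3.$$

### 4.1 An ordinal test for deleting candidates

Given a target level $\ell$ and a resolution $\Delta\le1$, we look for an input whose value is at least $\ell-\Delta/2$.

**Probing.** To *measure $x$ to accuracy $\eta$* is to average $\lceil2L/\eta^2\rceil$ fresh evaluations at $x$. To *probe* $x$, measure it to accuracies $\eta=1,\frac12,\frac14,\dots$. After each measurement, let $\hat z$ be $\ell$ minus the result, and stop if $\eta\le c\max\{\hat z,\Delta/4\}$.

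The probe is a *hit* if the final $\hat z$ is at most $\Delta/4$. Otherwise its *label* is the largest element of

$$Z=\{(\Delta/4)(1+c)^i:i=0,1,\dots\}\cap(0,3]$$

that does not exceed $\hat z$. Inputs with the same label have nearly the same objective value.

**One round.** Let $A$ be a finite set in a cube of side $\rho$, equipped with a total order $\preceq$. Draw

$$n=\big\lceil4m|Z|\,(3+64BC_0\rho/\Delta)\big\rceil\tag{3}$$

independent uniform points from $A$, and probe each of them. If there is no hit, sort the points of each label $z$, with repetitions, as $x_1\preceq\dots\preceq x_q$. Define

$$K(z,q)=\frac{8BC_0\rho}{z}+\frac q{8m}.$$

Delete $x\in A$ if, for some label and some $x_j\succeq x$ in its list,

$$K(z,q)\,|P(x_j)-P(x)|\le\sum_{i=1}^{q-1}|P(x_{i+1})-P(x_i)|\qquad\text{for all }P\in\Pi.\tag{4}$$

By duality, (4) is a linear feasibility problem.

### 4.2 Local search and allocation of trust

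Algorithm 1 uses the test in a bisection on the value $f^\star$. It examines each cell separately, and reads the ranking both forwards and backwards.

> **Algorithm 1** Ordinal search with dyadic cell side $\rho$ and accuracy $\varepsilon$
>
> Set $\ell=0$ and $\Delta=1$, and choose any incumbent $\hat x$.
>
> **while** $\Delta\ge\varepsilon$, run the following phase:
>
> 1. For each of the $\rho^{-d}$ closed grid cubes $Q$ and each sign $\varsigma\in\{-1,1\}$:
>    - Split $Q$ into $T^d$ equal closed cubes. Form $A$ by taking one maximizer of $\varsigma\pi$ from each.
>    - Order $A$ by $\varsigma\pi$, breaking ties in a fixed way.
>    - Run $r=\lceil2(d+1)L\rceil$ rounds, stopping early if $A$ becomes empty. Leave step 1 as soon as a round contains a hit.
> 2. If there was a hit, make it the incumbent and increase $\ell$ by $\Delta/4$. Otherwise decrease $\ell$ by $\Delta/4$.
> 3. Replace $\Delta$ by $3\Delta/4$.
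>
> Query $\hat x$ from then on.

The full method combines copies of Algorithm 1 with an arbitrary base algorithm $\mathcal A_0$. It has two regret budgets: $W_0\ge1$ for the base algorithm and $W\in[L^4,T]$ for the expert.

> **Algorithm 2** Collaborative optimization
>
> Put $M=\lceil\log_2T\rceil+1$ and $u=C_1L^3M/W$, with $C_1$ from Proposition A.4.
>
> Learner $0$ is $\mathcal A_0$, with budget $W_0$. For $i=1,\dots,M$, learner $i$ has budget $W_i=W/M$ and runs Algorithm 1 with
> $$\rho=2^{1-i},\qquad \varepsilon=\varepsilon_\rho:=2u\rho^{-d}+\sqrt{2u\rho^{1-d}}.$$
>
> Each learner sees only its own observations. Let $n_i$ be their number and $Y_i$ their sum. Give each query to a learner that maximizes
> $$I_i=\frac{Y_i+2W_i}{n_i}-\frac L{W_i},$$
> where $I_i=\infty$ if $n_i=0$.

### 4.3 Theoretical analysis

**Theorem 4.1 (Upper bounds).** *Algorithm 2 has the following guarantees.*

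*(a) Let $\varepsilon_0\ge0$. Suppose that $\mathcal A_0$, run alone on $f$, satisfies $R_t\le W_0+t\varepsilon_0$ for all $t\le T$ with probability at least $1-\delta/2$. Then, for every expert, with probability at least $1-\delta$,*

$$R_T\le W_0+T\varepsilon_0+4W+\frac{2TL}{W_0}.$$

*(b) Suppose that the expert is $(s,\zeta)$-reliable with $s\le\bar s$. Then, for every $\mathcal A_0$, with probability at least $1-\delta$,*

$$R_T\le C\Big(W_0+W+T\,(L^4/W)^{1/(D_s+1)}+T\zeta\Big),$$

*where $C$ depends only on $d,s,\bar s,B$.*

The proof is in Appendix A.1. Taking $W_0=W=T^{(D_s+1)/(D_s+2)}$ gives regret $\tilde O(T^{(D_s+1)/(D_s+2)})$ on $\mathcal E_s$. For $s\ge1$, this is

$$\tilde O\Big(T^{\frac{2s+d-1}{3s+d-1}}\Big).$$

The exponent tends to $2/3$ as $s$ grows, in every dimension.

For the next result, let $\mathcal M_\nu$ consist of the pairs $(f,\pi)$ with $f$ in the unit ball of a Matérn-$\nu$ RKHS and $\pi$ arbitrary. Write $x^{(1)}$ for the first coordinate of $x$.

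**Theorem 4.2 (Lower bounds).** *Fix $d$, $s$ and the Matérn kernel.*

*(a) Let $W\ge1$, and suppose that an algorithm has expected regret at most $W$ throughout $\mathcal E_s\cap\mathcal M_\nu$. Then its worst-case expected regret is*

$$\Omega\big(TW^{-1/(D_s+1)}\big)\ \text{ on }\mathcal E_s,\qquad \Omega\big(TW^{-1/(d/\nu+1)}\big)\ \text{ on }\mathcal M_\nu.$$

*This holds even for the single ranking $\pi(x)=x^{(1)}$.*

*(b) Every algorithm has worst-case expected regret $\Omega(T^{(D_s+1)/(D_s+2)})$ on $\mathcal E_s$. This holds even if $\pi$ orders the whole cube exactly as $af$ does, with $1\le a\le3$.*

The proof is in Appendix A.2. Part (b) shows that an unknown gain alone forces the exponent $D_s$, with no bias and no ranking errors.

To compare with (1), let $k_0$ be a nonzero kernel with $k_0(x,x)\le1$ and a Hölder continuous feature map. Matérn and squared exponential kernels qualify. Phased elimination then satisfies $R_t\le\bar R_t:=C_k\sqrt{t\gamma_tL}$ on the unit ball of $\mathcal H_{k_0}$, for a constant $C_k$ (Lemma A.7). We take it as $\mathcal A_0$.

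**Corollary 4.3.** *Let $\delta$ be fixed or equal to $1/T$, and let $s\le\bar s$. The following upper bounds hold with probability at least $1-\delta$ for large $T$.*

*(i) With $W_0=\bar R_T$ and $W=\bar R_T/L$, the regret is at most $(1+o(1))\bar R_T$ on the unit ball of $\mathcal H_{k_0}$, for every expert. The same algorithm has regret $O\big(\bar R_T+T(L^5/\bar R_T)^{1/(D_s+1)}\big)$ on $\mathcal E_s$.*

*(ii) If $k_0$ is Matérn-$\nu$ and $D_s<d/\nu$, this algorithm satisfies*

$$R_T=O\Big(\sqrt{T\gamma_T\log(T/\delta)}\Big)\qquad\text{on all of }\mathcal M_\nu\cup\mathcal E_s.$$

*If $D_s=d/\nu$, the same holds up to logarithms. If $D_s>d/\nu$, every algorithm is polynomially worse on $\mathcal E_s$.*

*(iii) If $k_0$ is Matérn-$\nu$ and $W_0=W$, the regrets on $\mathcal M_\nu$ and $\mathcal E_s$ are respectively*

$$\tilde O\big(W+TW^{-1/(d/\nu+1)}\big)\quad\text{and}\quad\tilde O\big(W+TW^{-1/(D_s+1)}\big).$$

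*As $W$ varies, these pairs match or dominate the worst-case expected regrets of every algorithm, up to logarithms.*

The proof is in Appendix A.3.

**Remark.** Part (i) recovers the rate (1), and part (ii) proves it under a strictly weaker hypothesis. When $D_s<d/\nu$, part (iii) gives regret polynomially below $\sqrt{T\gamma_T}$ for reliable experts, at the smallest possible cost against unreliable ones.

**Why one dimension behaves differently.** Let $s\ge1$. On a cell of side $\rho=\varepsilon^{1/s}$, the distortion at a fixed objective value is within $O(\varepsilon)$ of a polynomial. Along sorted inputs sharing that value, the polynomial is almost increasing, so its total variation is essentially $O(\rho)$. A hidden improvement of size $\varepsilon$ requires an increment of that size. Because $\Pi$ has fixed dimension, only about $\rho/\varepsilon$ positions can support such an increment, even if each position uses a different polynomial. Multiplying by the $\rho^{-d}$ cells gives $\varepsilon^{-1-(d-1)/s}$.

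## 5 EXAMPLES

The Ackley expert simulated by Anonymous (2026) has an infinitely differentiable gain bounded below by $0.1$. After rescaling, its noise-free ranking is $(s,0)$-reliable for every $s$, with a suitable $B$. The Ackley function is not differentiable at its optimum, so it lies in no Matérn RKHS with $\nu>1$. For these kernels, Theorem 4.1 covers the benchmark while the hypothesis of (1) does not.

For a numerical illustration, take $d=10$ and $\nu=5/2$, so that the exponent of $T$ in (1) is $5/6$. The optimal exponents on $\mathcal E_s$ are as follows.

| $s$ | $D_s$ | Unconstrained | Keeping exponent $5/6$ on $\mathcal M_\nu$ |
|---|---|---|---|
| 1 | 10 | $11/12$ | $61/66$ |
| 3 | 4 | $5/6$ | $5/6$ |
| 9 | 2 | $3/4$ | $5/6$ |

In the last row, attaining $3/4$ raises the exponent on $\mathcal M_\nu$ only to $17/20$.

## 6 CONCLUSION

A smoothly distorted ranking can replace all regularity assumptions on the objective. We found the optimal regret exponent for such rankings and its trade-off with the no-harm guarantee. The logarithmic factors and constants are not optimized, and the algorithm is designed for analysis rather than computation. We treated the ranking as given, so the number of noisy comparisons needed to attain these rates remains open.

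## A PROOFS

### A.1 Proof of Theorem 4.1

Give each learner its own independent noise sequence. Its queries in Algorithm 2 are then an initial segment of a stand-alone run.

We first analyze an *ideal* run of Algorithm 1, in which each measurement of accuracy $\eta$ is clipped to $[f(x)-\eta,f(x)+\eta]$. Clipping changes a measurement with conditional probability at most $2e^{-L}$. Hence the real and ideal runs make the same first $T$ queries with probability at least $1-\delta/8$.

The updates preserve $|\ell|+\Delta\le1$, so $\hat z\le3$ in an ideal probe. A hit satisfies $f(x)\ge\ell-\Delta/2$. If the label is $z$, then $z\le\hat z<(1+c)z$ and the final accuracy is at most $c\hat z$. Consequently,

$$|f(x)-(\ell-z)|\le c(1+c)z+cz\le\theta z.\tag{5}$$

**Lemma A.1.** *Let $\lambda_1,\dots,\lambda_N$ be linear functionals on $\Pi$, and let $K>0$. At most $m(K+1)$ indices $i$ admit a $P\in\Pi$ with $K|\lambda_i(P)|>\sum_{j\ne i}|\lambda_j(P)|$.*

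*Proof.* After quotienting by the common kernel, $\|P\|=\sum_j|\lambda_j(P)|$ is a norm on a space of dimension $m'\le m$. The case $m'=0$ is trivial. Otherwise, choose unit vectors $P_1,\dots,P_{m'}$ with the largest absolute determinant. By Cramer's rule, the coordinates of any $P$ in this basis are at most $\|P\|$ in absolute value. Thus

$$|\lambda_i(P)|\le\|P\|\sum_k|\lambda_i(P_k)|.$$

Each index in the statement therefore has $\sum_k|\lambda_i(P_k)|>1/(K+1)$. These quantities sum to $m'$ over all $i$. ∎

The next lemma holds for every objective and every expert.

**Lemma A.2 (Progress).** *Let $A'$ be the set left after an ideal round on $A$. Then $\mathbb E\big[|A'|\,\mathbf 1\{\text{no hit}\}\big]\le|A|/2$.*

*Proof.* Consider $n+1$ independent uniform draws from $A$, each with an independent ideal probe. Call a draw *exceptional* if the other $n$ draws contain no hit and their lists do not delete it. By exchangeability, it suffices to show that at most $(n+1)/2$ draws are exceptional.

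If there is a hit, at most one draw is exceptional. Suppose there is none. Fix a label $z$ carried by $q+1$ draws $x_1\preceq\dots\preceq x_{q+1}$, and put $\lambda_i(P)=P(x_{i+1})-P(x_i)$ for $i\le q$.

If $i\le q$ and $x_i$ is exceptional, then (4) fails for $x=x_i$ and its successor $x_{i+1}$, in the list with the $i$th entry removed. That list retains every increment except those indexed by $i-1$ and $i$. So some $P$ satisfies

$$K(z,q)\,|\lambda_i(P)|>\sum_{j\notin\{i-1,i\}}|\lambda_j(P)|.$$

Apply Lemma A.1 separately to the even and the odd indices. Allowing also for the last draw, the number of exceptional draws with this label is at most

$$1+2m\big(K(z,q)+1\big)\le3m+64mBC_0\rho/\Delta+q/4,$$

where we used $z\ge\Delta/4$. Summing over labels and using (3) gives at most $n/4+(n+1)/4$. ∎

Now suppose that the expert is $(s,\zeta)$-reliable. Condition (2) is preserved when $(\pi,a,b)$ is replaced by $(-\pi,-a,-b)$. Since the algorithm tries both signs, we may assume $a(x^\star)\ge1/B$ and consider $\varsigma=1$.

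Fix a cell $Q$ containing $x^\star$. Let $x^\circ$ be the candidate from a subcube of $Q$ containing $x^\star$. Then $\pi(x^\circ)\ge\pi(x^\star)$ and $\|x^\circ-x^\star\|\le1/T$.

**Lemma A.3 (Validity).** *There is a constant $C_2=C_2(d,\bar s,B)\ge1$ with the following property. If $C_2(\rho^s+\zeta+1/T)\le\Delta\le1$ and $f^\star\ge\ell$, then no ideal round for $Q$ and $\varsigma=1$ deletes $x^\circ$.*

*Proof.* On $Q$ we have

$$|a-a(x^\star)|\le dB\rho^{\min\{s,1\}}\le dBC_2^{-1/\bar s}.$$

Put $e_0=(2C_0+2B)\rho^s+\zeta$. For sufficiently large $C_2$, it follows that $1/(2B)\le a\le B$ on $Q$ and that

$$e_0+C_0/T\le B\theta\Delta/4.\tag{6}$$

Fix a label $z\ge\Delta/4$ with list $x_1\preceq\dots\preceq x_q$. Let $\tau=\ell-z\in[-4,1]$, and let $P\in\Pi$ be the Taylor polynomial of $\tau a+b$ at $x^\star$ of degree $\lceil s\rceil-1$. Since $\|\tau a+b\|_{C^s}\le5B$, the polynomial $P$ is $C_0$-Lipschitz and satisfies $|\tau a+b-P|\le C_0\rho^s$ on $Q$.

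Write $v=a(f-\tau)+(\tau a+b)$. For $x,x'\in Q$ with $\pi(x)\le\pi(x')$, condition (2) gives

$$P(x')-P(x)\ge a(x)\big(f(x)-\tau\big)-a(x')\big(f(x')-\tau\big)-e_0.\tag{7}$$

By (5), (6) and (7), every increment of $P$ along the list is at least $-3B\theta z$. The increments sum to at most $C_0\rho$. Hence

$$\sum_{i<q}|P(x_{i+1})-P(x_i)|\le C_0\rho+6B\theta zq=\frac z{8B}K(z,q).\tag{8}$$

Now let $x_j\succeq x^\circ$, so that $\pi(x_j)\ge\pi(x^\star)$. Apply (7) with $x=x^\star$ and $x'=x_j$, and note that $f^\star-\tau\ge z$. Replacing $P(x^\star)$ by $P(x^\circ)$ costs at most $C_0/T$, so

$$P(x_j)-P(x^\circ)\ge\frac z{2B}-B\theta z-e_0-\frac{C_0}T\ge\frac z{2B}-2B\theta z>\frac z{8B}.$$

Together with (8), this shows that $P$ violates (4). ∎

**Proposition A.4.** *There is a constant $C_1=C_1(d,\bar s,B)\ge3C_2$ with the following property. If the expert is $(s,\zeta)$-reliable and*

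$$\varepsilon\ge C_2(\rho^s+\zeta+1/T),\tag{9}$$

*then, with probability at least $1-\delta/4$, Algorithm 1 satisfies*

$$R_t\le C_1L^3\Big(\frac{\rho^{-d}}{\varepsilon}+\frac{\rho^{1-d}}{\varepsilon^2}\Big)+2t\varepsilon\qquad\text{for all }t\le T.$$

*Proof.* The claim is trivial for $\varepsilon>1$. Otherwise, consider the ideal run.

*The bisection is correct.* Suppose that a phase has $f^\star\ge\ell$ and produces no hit. By Lemma A.3, the candidate set of $Q$ is still nonempty after $r$ rounds. By Lemma A.2 and Markov's inequality, this has conditional probability at most $T^d2^{-r}\le T^de^{-(d+1)L}$.

Since $\varepsilon\ge1/T$, there are at most $4T$ phases. Thus, with probability at least $1-\delta/8$, every phase without a hit has $f^\star<\ell$. On this event, induction over the phases gives

$$\ell-\Delta\le f(\hat x)\le f^\star\le\ell+\Delta.\tag{10}$$

Indeed, the next interval is $[\ell-\Delta/2,\ell+\Delta]$ after a hit, and $[\ell-\Delta,\ell+\Delta/2]$ otherwise. In particular, the final incumbent has gap at most $2\varepsilon$.

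*Each probe is cheap.* Let $\eta$ be the final accuracy of a probe of $x$. The probe cannot stop at accuracy $1$, because $3c<1$. Since it did not stop at accuracy $2\eta$,

$$2\eta>c\max\{\ell-f(x)-2\eta,\ \Delta/4\}.$$

Therefore $\Delta<8\eta/c$ and $\ell-f(x)<4\eta/c$. By (10), the gap of $x$ is at most $12\eta/c$. The probe uses $O(L/\eta^2)$ evaluations, so its regret is $O(L/\eta)=O(L/\Delta)$.

*Summation.* A phase has at most $2\rho^{-d}rn$ probes. Here $r=O(L)$ and $|Z|=O(L)$, so $n=O(L(1+\rho/\Delta))$. The regret of the phase is therefore $O\big(L^3\rho^{-d}(1+\rho/\Delta)/\Delta\big)$. Summing over the geometric sequence of resolutions $\Delta\ge\varepsilon$ proves the bound for the ideal run. The coupling with the real run adds $\delta/8$ to the failure probability. ∎

**Lemma A.5 (Combining learners).** *With probability at least $1-\delta/4$, the following holds for every $j$ and every $\varepsilon\ge0$. If learner $j$ has regret at most $W_j+t\varepsilon$ over its first $t$ queries for all $t\le T$, then Algorithm 2 satisfies*

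$$R_T\le W_j+\sum_{i\ne j}(3W_i+2)+T\Big(\varepsilon+\frac{2L}{W_j}\Big).$$

*Proof.* A standard Gaussian random walk ever exceeds the line $\alpha+\beta n$, for $\alpha,\beta>0$, with probability at most $e^{-2\alpha\beta}$. Hence, outside an event of probability $2(M+1)e^{-2L}\le\delta/4$, the first $n$ noise terms of learner $i$ sum to at most $W_i+nL/W_i$ in absolute value, for all $i$ and $n$.

It follows that $I_j\ge f^\star-\varepsilon-2L/W_j$ at all times. Consider the last time that a learner $i\ne j$ is selected, and suppose that it has made $n\ge1$ earlier queries. Let $F$ be the sum of their objective values. Then

$$F+3W_i\ge nI_i\ge nI_j\ge n\big(f^\star-\varepsilon-2L/W_j\big).$$

Including its last query, this learner has regret at most $3W_i+2+n(\varepsilon+2L/W_j)$. The same bound holds if $n=0$. Summing over $i\ne j$ and adding the regret of learner $j$ proves the lemma. ∎

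*Proof of Theorem 4.1.* Part (a) is Lemma A.5 with $j=0$, since $2M\le4L\le W$.

For part (b), put $\varepsilon_*=u^{1/(D_s+1)}$. We may assume $u\le1$, since otherwise the bound follows from $R_T\le2T$. Let $\rho_*$ be the largest dyadic number not exceeding $(\varepsilon_*/(3C_2))^{1/s}$. Then

$$u\rho_*^{-d}\asymp\varepsilon_*^{\,D_s+1-d/s},\qquad u\rho_*^{1-d}\asymp\varepsilon_*^{\,D_s+1-(d-1)/s},$$

and each left side is at least the corresponding right side. The two exponents are at least $1$ and $2$ respectively, with equality in at least one case. Thus $\varepsilon_*\le\varepsilon_{\rho_*}\le C\varepsilon_*$.

Halving $\rho$ multiplies $\varepsilon_\rho$ by a factor in $[1,2^d]$, and $\varepsilon_\rho\to\infty$ as $\rho\to0$. Let $\rho\le\rho_*$ be the largest dyadic number with $\varepsilon_\rho\ge3C_2\zeta$. Then

$$\varepsilon_*\le\varepsilon_\rho\le C(\varepsilon_*+\zeta).$$

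If $\varepsilon_\rho>1$, the theorem is again trivial. Otherwise $\rho\ge\rho^d\ge u\ge1/T$, so one of the learners uses this cell side.

For that learner, $\varepsilon_\rho$ is at least each of $3C_2\rho^s$, $3C_2\zeta$ and $3C_2/T$. The last bound follows from $u\ge C_1/T$. So (9) holds. By Proposition A.4 and the definition of $\varepsilon_\rho$, with probability at least $1-\delta/4$ the learner has regret at most

$$C_1L^3/u+2t\varepsilon_\rho=W/M+2t\varepsilon_\rho\qquad\text{for all }t\le T.$$

Also $LM/W\le u\le\varepsilon_\rho$. Lemma A.5 now gives $R_T\le3W_0+4W+4T\varepsilon_\rho$. Since $u\le2C_1L^4/W$, this proves (b). ∎

### A.2 Proof of Theorem 4.2

**Lemma A.6.** *Fix $\pi$, an algorithm and an objective $f_0$. Let $E_1,\dots,E_N$ be disjoint sets, with $N\ge4$. Suppose that each objective $f_i$ equals $f_0$ outside $E_i$, satisfies $|f_i-f_0|\le\kappa$, and has gap at least $\kappa/2$ outside $E_i$. Let $S$ be the expected number of queries in $\bigcup_iE_i$ under $f_0$. If $\kappa^2S\le N/4$, then the expected regret on some $f_i$ is at least $\kappa T/4$.*

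*Proof.* Let $T_i$ count the queries in $E_i$. Choose $i$ with $\mathbb E_0T_i\le S/N\le T/4$. The relative entropy from the law of the interaction under $f_0$ to that under $f_i$ is at most $\kappa^2\mathbb E_0T_i/2\le1/8$. By Pinsker's inequality, their total variation distance is at most $1/4$. Thus $\mathbb E_iT_i\le T/2$, and every other query costs at least $\kappa/2$. ∎

Write $x=(\alpha,\beta)\in[0,1]\times[0,1]^{d-1}$. Throughout, $\varepsilon$ is smaller than a suitable constant.

*Proof of part (a).* Take $\pi(x)=\alpha$ and $f_0(x)=\varepsilon\alpha$. The Matérn RKHS on the cube is the Sobolev space $H^{\nu+d/2}$, with an equivalent norm (see Bull, 2011). Hence $(f_0,\pi)\in\mathcal M_\nu$. It also belongs to $\mathcal E_s$, with $a=1$ and $b=0$. By hypothesis, the expected number of queries in $\{\alpha\le1/2\}$ is at most $2W/\varepsilon$.

We construct three families of alternatives, with disjoint perturbations supported in this half of the cube.

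*The class $\mathcal E_s$ with $s\ge1$.* For a center $x_0=(\alpha_0,\beta_0)$, let

$$f(x)=\varepsilon\alpha+\big(2\varepsilon-|\alpha-\alpha_0|-\|\beta-\beta_0\|^s\big)_+ .$$

Its maximizer is $x_0$. Take $a=1$ and $b=(1-\varepsilon)\alpha$. The function $\psi(\alpha)=\alpha+(2\varepsilon-|\alpha-\alpha_0|)_+$ is nondecreasing, and

$$0\le\psi(\alpha)-v(x)\le\|x-x_0\|^s.$$

So (2) holds with $\zeta=0$. There is room for $\Omega(\varepsilon^{-1-(d-1)/s})$ disjoint supports.

*The class $\mathcal E_s$ with $s<1$.* Let $f(x)=\varepsilon\alpha+(2\varepsilon-\|x-x_0\|^s)_+$, which is again maximized at $x_0$. With $a=1$ and $b=-\varepsilon\alpha$, we have $0\le2\varepsilon-v(x)\le\|x-x_0\|^s$, so (2) holds. There is room for $\Omega(\varepsilon^{-d/s})$ disjoint supports.

*The class $\mathcal M_\nu$.* Fix a smooth compactly supported $\varphi$ with $0\le\varphi\le\varphi(0)=1$, and let $f=f_0+2\varepsilon\varphi((\cdot-x_0)/\rho)$. By Sobolev scaling, the perturbation has RKHS norm $O(\varepsilon\rho^{-\nu})$. Taking $\rho=C\varepsilon^{1/\nu}$ with large $C$ keeps $f$ in the unit ball. There is room for $\Omega(\varepsilon^{-d/\nu})$ disjoint supports.

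In each family, $f^\star\ge2\varepsilon$, while $f\le\varepsilon$ outside the support of the perturbation. Also $N=\Omega(\varepsilon^{-D})$, where $D$ is $D_s$ or $d/\nu$. Lemma A.6 applies with $\kappa=2\varepsilon$ as soon as $8\varepsilon W\le N/4$. This holds when $\varepsilon$ is a sufficiently small constant times $W^{-1/(D+1)}$, which proves (a). ∎

*Proof of part (b).* First let $s\ge1$. Choose $H=\Omega(\varepsilon^{-(d-1)/s})$ points $\beta_i$ and smooth bumps $0\le\varphi_i\le1$ with disjoint supports of width $C\varepsilon^{1/s}$ and $\varphi_i(\beta_i)=1$. For large $C$, we have $\|\varepsilon\sum_ic_i\varphi_i\|_{C^s}\le1$ whenever all $|c_i|\le1$. If $d=1$, take $H=1$ and $\varphi_1=1$.

Let $p_{k,i}=(k\varepsilon,\beta_i)$ for $0\le k\le\lfloor1/\varepsilon\rfloor$ and $1\le i\le H$. Let $\pi$ rank these points lexicographically in $(k,i)$, with all other inputs tied below them. Let $f_0$ equal $1/2$ at these points and $0$ elsewhere. Define

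$$f_{k,j}=f_0+\frac\varepsilon{20}\mathbf 1_{\{p_{k,j}\}},\qquad a_j(x)=1+\alpha+\frac\varepsilon3\sum_{i=1}^H\Big(\frac iH+\mathbf 1\{i>j\}\Big)\varphi_i(\beta).$$

Then $1\le a_j\le3$ and $\|a_j\|_{C^s}\le3$. The values of $a_j$ at the chosen points increase strictly in lexicographic order. For every $k$, the increase from $p_{k,j}$ to its successor, if there is one, is at least $\varepsilon/3$.

The corresponding increase in $a_jf_0$ is at least $\varepsilon/6$. Replacing $f_0$ by $f_{k,j}$ raises the product at $p_{k,j}$ by at most $3\varepsilon/20<\varepsilon/6$. Therefore $a_jf_{k,j}$ induces exactly the order $\pi$, for every $k$ and $j$.

This gives $N=\Omega(\varepsilon^{-D_s})$ instances with the same expert. Apply Lemma A.6 with $\kappa=\varepsilon/20$ and $S\le T$. Taking $\varepsilon$ to be a sufficiently small constant times $T^{-1/(D_s+2)}$ proves the bound.

For $s<1$, place $H=\Omega(\varepsilon^{-d/s})$ bumps in the full cube and use their centers as the chosen points. Omit the index $k$ and the term $\alpha$ in $a_j$. The same argument applies. ∎

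### A.3 Proof of Corollary 4.3

We first recall the guarantee of phased elimination (Bogunovic & Krause, 2021; Li & Scarlett, 2022) in the form that we need.

**Lemma A.7.** *For the kernels of Section 4.3, there is an algorithm such that, whenever $\|f\|_{\mathcal H_{k_0}}\le1$, we have $R_t\le C_k\sqrt{t\gamma_tL}$ for all $t\le T$ with probability at least $1-\delta/2$.*

*Proof.* By Hölder continuity, a fixed grid of size $T^{O(1)}$ contains a point with gap at most $1/T$. Start with all grid points active, and use batches of lengths $N=1,2,4,\dots$. Within a batch, query the active point of largest posterior variance, computed from that batch alone. At the end of the batch, every active point has variance $\sigma^2(x)\le3\gamma_N/N$, because the variances at the queried points sum to at most $2\gamma_N/\log2$ (Srinivas et al., 2010).

The design of a batch is independent of its noise. So its posterior mean $\mu$ satisfies $|\mu(x)-f(x)|\le(1+\sqrt{2\log(2/\delta')})\,\sigma(x)$ at each fixed $x$, with probability at least $1-\delta'$ (Vakili et al., 2021). A union bound gives simultaneous confidence intervals of half-width $O(\sqrt L)\,\sigma(x)$.

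After each batch, remove the points whose upper bound is below the largest lower bound. The best grid point survives, and every survivor has gap $O(\sqrt{L\gamma_N/N})+1/T$. Summing over batches proves the lemma. ∎

*Proof of Corollary 4.3.* For (i), apply Theorem 4.1(a) with $\varepsilon_0=0$. This gives

$$R_T/\bar R_T\le1+4/L+O(1/\gamma_T),$$

and $\gamma_T\to\infty$ for a nonzero kernel. The bound on $\mathcal E_s$ is Theorem 4.1(b).

For (ii), put $D=d/\nu$. Since $\gamma_T=\Theta(T^{d/(2\nu+d)})$, we have $\bar R_T\asymp\sqrt L\,T^{(D+1)/(D+2)}$. The second term in (i) has exponent

$$1-\frac{D+1}{(D+2)(D_s+1)}.$$

This is less than $(D+1)/(D+2)$ if $D_s<D$, and equal to it if $D_s=D$. If $D_s>D$, the claim follows from Theorem 4.2(b).

For (iii), Lemma A.7 bounds the base regret by $C\sqrt L\,t^{(D+1)/(D+2)}$. Let $t_0$ be the time at which this expression equals $W$. By concavity, the expression is at most $W+tW/t_0$ for all $t$. Thus Theorem 4.1(a) applies with $\varepsilon_0=W/t_0=\tilde O(W^{-1/(D+1)})$, and Theorem 4.1(b) gives the other upper bound. With $\delta=1/T$, both bounds also hold in expectation.

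Conversely, let an algorithm have worst-case expected regrets $r_1$ on $\mathcal M_\nu$ and $r_2$ on $\mathcal E_s$. Theorem 4.2(a), applied with $W=\max\{1,\min\{r_1,r_2\}\}$, gives

$$r_1=\Omega\big(W+TW^{-1/(D+1)}\big),\qquad r_2=\Omega\big(W+TW^{-1/(D_s+1)}\big).$$

Moving this $W$ into $[L^4,T]$ changes these expressions by at most logarithmic factors. ∎
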